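\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\tilt}{\mathbb{Q}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\upitem}[1]{\item[\textup{(#1)}]}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Lossless Conditional Expectation Bounds with\\ Applications to Hardness Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compton bounded the mean of a random variable $0\le Z\le1$ in terms of the average $W$ of its conditional expectations given $t$ i.i.d.\ or $\beta$-independent random objects, at the cost of an additive term $t\varepsilon$. We prove bounds that have no additive term. For i.i.d.\ objects and $\expec(Z)\ge p^t$, the indicator of a cube exactly minimizes $\expec(1-(1-W)^q)$ whenever $qp^{t-1}\ge\min\{t+3,\,5+\ln(1+t(1-p)/p)\}$. This threshold is optimal up to an additive constant when $p\ge e^{-\sqrt t}$. For $\beta$-independent objects we prove a corresponding bound for a truncated mean of $W$, and in Compton's original inequality we replace $t\varepsilon$ by a nearly optimal term that does not depend on $t$. As an application, for $q$ above the threshold we determine the best success probability of a classical black-box reduction for Yao's direct product that makes $q$ calls to the adversary, up to an error that is exponentially small when all query counts and $t$ are polynomial.
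\end{abstract}

\section{Introduction}

Let $Z$ be a random variable with values in $[0,1]$, and let $U_0,\ldots,U_{t-1}$, $t\ge2$, be random objects with a common distribution $\prob_U$. Regard each conditional expectation $W_i=\expec(Z|U_i)$ as a function on the space in which the objects take their values, and let $W$ be the average of these functions. We ask how small $W$ can be when $\expec(Z)$ is given. In cryptography, $Z$ is the probability that an adversary solves $t$ instances of a problem at once, and $W(y)$ is the probability that it succeeds when a given instance $y$ is planted in a random position.

Compton \cite[Theorem 2.1]{compton} proved that for $0<\varepsilon<1$,
\begin{equation}\label{old}
 \expec(Z)\le(\alpha+\beta\,\prob_U\{W>\varepsilon\})^t+t\varepsilon ,
\end{equation}
provided that the objects are \emph{$\beta$-independent}. This means that
$\prob\{U_i\in T_i\text{ for all }i\}\le\prod_i(\alpha+\beta\,\prob\{U_i\in T_i\})$ for all events $T_i$, where $\alpha=1-\beta$. Independence is the case $\beta=1$, and walks on expander graphs give examples with $\beta<1$. We always assume $0<\beta\le1$.

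The guiding example is a cube. Take independent objects and an event $T$ of probability $p$, and let $Z$ indicate that every $U_i$ lies in $T$. Then $\expec(Z)=p^t$ and $W=p^{t-1}\ind_T$. Inequality (\ref{old}) says that the cube is close to the worst case, but it says nothing unless $\varepsilon<\expec(Z)/t$. We show that, once the tail probability is replaced by the quantity that the applications need, the cube is exactly the worst case in a much larger range.

That quantity is the mean of
\[
 \psi_q(W)=1-(1-W)^q,
\]
the probability that at least one of $q$ independent plantings succeeds. For $0<p\le1$ put
\begin{equation}\label{param}
 \rho=\alpha+\beta p,\qquad a=\beta\rho^{t-1},\qquad
 \Lambda=\min\bigl\{t,\ 2+\ln\bigl(1+t(1-\rho)/\rho\bigr)\bigr\}.
\end{equation}
Our first and main bound, Corollary~\ref{iid}(i), is for independent objects, so that $\rho=p$ and $a=p^{t-1}$. It states that
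\begin{equation}\label{newone}
 \expec(Z)\ge p^t\ \text{ and }\ qp^{t-1}\ge\Lambda+3
 \quad\Longrightarrow\quad
 \expec_U(\psi_q(W))\ge p\,\psi_q(p^{t-1}).
\end{equation}
The cube gives equality. The condition on $q$ is mild: if $p\ge1/2$ and $\gamma=p^t$, then $\Lambda\le2+\ln(1+2\ln(1/\gamma))$, however large $t$ is. Some such condition is necessary. Proposition~\ref{sharpone} shows that the threshold $\Lambda+3$ is optimal up to an additive constant if $p\ge e^{-\sqrt t}$, and has the right order of growth in all cases.

Our second bound, Corollary~\ref{maxform}, is for $\beta$-independent objects. It replaces the indicator of $\{W>\varepsilon\}$ in (\ref{old}) by a linear ramp:
\begin{equation}\label{newtwo}
 \expec(Z)\le\max\Bigl\{\bigl(\alpha+\beta\,\expec_U\min(W/\varepsilon,1)\bigr)^t,\ \
 \frac{\varepsilon}{\beta}\Bigl(2+\ln\ln\frac e\varepsilon\Bigr)\Bigr\}.
\end{equation}
The sum has become a maximum, and the factor $t$ has disappeared. If one keeps the tail probability itself, then Theorem~\ref{tail}(ii) gives
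\begin{equation}\label{newthree}
 \expec(Z)\le(\alpha+\beta\,\prob_U\{W>\varepsilon\})^t
 +\varepsilon\min\Bigl\{t\,\prob_U\{W\le\varepsilon\},\ \frac{1+\ln^+(\beta/\varepsilon)}{\beta}\Bigr\}.
\end{equation}
This implies (\ref{old}) for all values of the parameters. For $\varepsilon<\beta$, no correction term depending only on $\varepsilon$ and $\beta$ can be smaller than $(\varepsilon/\beta)\ln(\beta/\varepsilon)$. We deduce (\ref{newone}) and (\ref{newtwo}) from Theorem~\ref{main}, in which the objects need not be identically distributed.

The closest earlier work is that of Lanzenberger and Maurer \cite{lm}. They treated direct product amplification for independent objects as an inequality for concave functions of conditional expectations, with $\psi_q$ as the principal example, and observed that the cube is not always extremal. In our notation their bound yields success probability $(1-\xi)p$ with $q$ of order $t\ln(1/\xi)/p^{t-1}$. The special case of Theorem~\ref{main}(ii) with $\beta=1$ and $t$ in place of $\Lambda$ is essentially theirs. By (\ref{newone}) it suffices that
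\[
 qp^{t-1}\ge\max\{\Lambda+3,\ \ln(1/\xi)\}.
\]
By Corollary~\ref{iid}(iii), $qp^{t-1}\ge\max\{5,\ln(8/\xi)\}$ also suffices when $p\ge1/2$. Thus the factor $t$ is removed.

Earlier, Canetti, Halevi and Steiner \cite{chs} had obtained the rate $p^t$ with polynomial overhead, for the larger class of weakly verifiable puzzles. The sampling lemmas used by Impagliazzo, Jaiswal and Kabanets \cite{ijk} and by Hirahara and Shimizu \cite{hs} give, for independent objects, bounds of the form $\expec(Z)\le O(\varepsilon)+\exp(-\Omega(t\,\prob_U\{W\le\varepsilon\}))$. These avoid the factor $t$ but give up the exact main term. For two i.i.d.\ objects, $\expec_U((1-W)^q)$ is the density of $q$-edge stars in a graphon, and Reiher and Wagner \cite{rw} found its maximum for every $q$. We know of no earlier result of the form (\ref{newone}) for $t\ge3$.

The proof of (\ref{newone}) starts from subadditivity of entropy, in the dual form familiar from Brascamp--Lieb inequalities \cite{cc}. That inequality alone leaves an error, which comes from points where $W$ is tiny but positive. The new step is Lemma~\ref{clip}, which shows that the logarithm in the entropy inequality may be cut off at height $\Lambda+1$ at no cost.

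Our main application is to Yao's construction \cite{yao}, which turns a weakly one-way function $F$ into a strongly one-way function $F^t$ by applying $F$ to $t$ independent inputs. Suppose an adversary inverts $F^t$ with probability $p^t$. How well can a black-box reduction invert $F$ with $q$ calls to it? Some loss is known to be unavoidable \cite{lu}. We show that when $qp^{t-1}\ge\Lambda+3$ the answer for classical reductions is
\[
 p\bigl(1-(1-p^{t-1})^q\bigr),
\]
up to an error that is exponentially small in the input length if $t$, $q$ and the number of evaluations of $F$ are polynomial. In this range no adaptive strategy is appreciably better than independent planting. Our results concern the efficiency of reductions; they do not shorten the inputs of the constructions.

The paper is organized as follows. Section~\ref{sec:tail} fixes notation and proves the elementary bound (\ref{newthree}). Section~\ref{sec:main} proves the lossless bounds, and Section~\ref{sec:sharp} gives examples showing how far they can be improved. Section~\ref{sec:yao} treats Yao's construction, and Section~\ref{sec:walk} treats the expander construction of Goldreich et al.\ \cite{gilvz}. Section~\ref{sec:end} lists what remains open.

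\section{Tail Bounds for Conditional Expectations}\label{sec:tail}

Throughout, $t\ge2$, the index $i$ ranges over $0\le i<t$, and $0\le Z\le1$. We write $\prob_i$ for the distribution of $U_i$ and $\expec_i$ for the integral with respect to it. We use $\prob_U$ and $\expec_U$ when these do not depend on $i$. The function $W_i=\expec(Z|U_i)$ takes values in $[0,1]$ and is characterized by
\begin{equation}\label{ce}
 \expec(Z\,g(U_i))=\expec_i(W_i\,g)
\end{equation}
for bounded measurable $g$. We put $s_+=\max(s,0)$, $\ln^+s=(\ln s)_+$ and $0\ln0=0$.

Suppose the objects are $\beta$-independent and the functions $f_i$ take values in $[0,1]$. Applying the definition to the events $T_i=\{f_i>s_i\}$ and integrating over $(s_i)\in[0,1]^t$ gives
\begin{equation}\label{prod}
 \expec\Bigl(\prod_i f_i(U_i)\Bigr)\le\prod_i\bigl(\alpha+\beta\,\expec_i(f_i)\bigr).
\end{equation}
This passage from intersections to products is the one behind the Chernoff bound of Impagliazzo and Kabanets \cite{ik}.

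We first sharpen (\ref{old}) without changing its hypotheses. Part (i) is a Neyman--Pearson argument.

\begin{theorem}\label{tail}
Let the $U_i$ be identically distributed, let $0<\varepsilon<1$, and put $\delta=\prob_U\{W\le\varepsilon\}$.
\begin{itemize}
\upitem{i} If the $U_i$ are independent and $K$ is binomial with parameters $t,\delta$, then
\[
 \expec(Z)\le\min_{1\le k\le t}\frac{\expec((k-K)_+)+t\delta\varepsilon}{k}.
\]
For every $t$, $\varepsilon$ and $0<\delta<1$ there is an example with equality.
\upitem{ii} If the $U_i$ are $\beta$-independent, then
\[
 \expec(Z)\le(1-\beta\delta)^t+\varepsilon\min\Bigl\{t\delta,\ \frac{1+\ln^+(\beta/\varepsilon)}\beta\Bigr\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $B=\{W\le\varepsilon\}$ and let $K$ count the $i$ with $U_i\in B$. By (\ref{ce}), $\expec(ZK)=t\,\expec_U(W\ind_B)\le t\delta\varepsilon$.

(i) Take expectations in $kZ\le(k-K)_++ZK$. For equality, let the $U_i$ be independent bits with mean $\delta$ and sum $K$. Let $Z=z(K)$, where $z(j)=1$ for $j<k$, $z(j)=0$ for $j>k$, and $0\le z(k)\le1$. Then $kZ=(k-K)_++ZK$. As $k$ and $z(k)$ vary, $\expec(ZK)$ takes every value in $[0,t\delta]$, so we may arrange that it is $t\delta\varepsilon$. Then $W(1)=\varepsilon$. Since $z$ is nonincreasing and not constant, $W(0)>W(1)$. Hence $\prob_U\{W\le\varepsilon\}=\delta$.

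(ii) For $0\le s\le1$ we have $1\le(1-s)^K+sK$, and so $Z\le(1-s)^K+sZK$. By (\ref{prod}),
\[
 \expec(Z)\le(1-\beta s\delta)^t+st\delta\varepsilon.
\]
The choice $s=1$ gives the first term of the minimum. The second is trivial if $\varepsilon\ge\beta$. Otherwise let $\ell=\ln(\beta/\varepsilon)$. If $t\delta\le\ell/\beta$, the first term is the smaller one. If not, take $s=\ell/(\beta t\delta)$ to get $\expec(Z)\le e^{-\ell}+\varepsilon\ell/\beta=(\varepsilon/\beta)(1+\ell)$.
\end{proof}

\section{Lossless Conditional Expectation Bounds}\label{sec:main}

In this section the objects may have different distributions. Given numbers $0<p_i\le1$, put
\begin{gather*}
 \rho_i=\alpha+\beta p_i,\qquad \gamma=\prod_i\rho_i,\qquad a_i=\frac{\beta\gamma}{\rho_i},\qquad V_i=\frac{W_i}{a_i},\\
 \tau_i=\frac1{\rho_i}-1,\qquad \tau=\sum_i\tau_i,\qquad \Lambda=\min\{t,\ 2+\ln(1+\tau)\}.
\end{gather*}
This agrees with (\ref{param}) when the $p_i$ are equal. Note that $\Lambda\ge2$. For independent objects we always take $\beta=1$, so that $\rho_i=p_i$.

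When $\expec(Z)=\gamma$, let $\tilt$ be the probability measure with density $Z/\gamma$ with respect to $\prob$, and let $\tilt_i$ be the distribution of $U_i$ under $\tilt$. By (\ref{ce}),
\begin{equation}\label{dens}
 \frac{d\tilt_i}{d\prob_i}=\frac{W_i}{\gamma}=\frac{\beta V_i}{\rho_i}.
\end{equation}

We need two lemmas. For independent objects, subadditivity of entropy says that $\sum_i\expec_{\tilt_i}(\ln(1/V_i))\ge0$, so that some term of this sum is nonnegative. The first lemma draws the same conclusion for a clipped logarithm. It is the cutoff from above that matters.

\begin{lemma}\label{clip}
Let the $U_i$ be independent and let $\expec(Z)=\gamma$. Put $M=\Lambda+1$, $L=1+1/(\Lambda+3)$ and
\[
 X_i=\max\{-L,\ \min\{M,\ \ln(1/V_i)\}\},
\]
with $X_i=M$ where $V_i=0$. Then $\expec_{\tilt_i}(X_i)\ge0$ for some $i$.
\end{lemma}

\begin{proof}
Suppose that $\expec_{\tilt_i}(X_i)<0$ for all $i$. Since $0\le Z\le1$,
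\[
 J:=\expec\Bigl(\Bigl(1-\sum_iX_i(U_i)\Bigr)_+\Bigr)\ge\expec\Bigl(Z\Bigl(1-\sum_iX_i(U_i)\Bigr)\Bigr)>\gamma .
\]
We obtain a contradiction by proving $J\le\gamma$. Let $B_i=\{V_i\le e^{-M}\}$. On $B_i$ we have $X_i=M$, and off $B_i$ we have $-X_i\le\ln V_i$. Also $\expec_i(V_i)=p_i$.

Suppose first that $\Lambda=t$. Then $M=t+1$ and $(t-1)L<t$, so the integrand of $J$ vanishes if some $U_i$ lies in $B_i$. Elsewhere it is at most $\exp(-\sum_iX_i(U_i))\le\prod_iV_i(U_i)$. Hence $J\le\prod_ip_i=\gamma$.

From now on $\Lambda=2+\ln(1+\tau)$, so that $e^M=e^3(1+\tau)$ and $M\ge3$.

\emph{Step 1: the sets $B_i$ are not too large.} Put
\[
 b_i=e^{-M}\prob_i(B_i)/p_i,\qquad b=\sum_ib_i,\qquad \Delta=\sum_i\prob_i(B_i),
\]
and let $K$ count the $i$ with $U_i\in B_i$. By (\ref{dens}), $\tilt_i(B_i)\le b_i$, so $\expec_\tilt(K)\le b$. Jensen's inequality and independence give
\[
 \gamma e^{-2b}\le\expec(Ze^{-2K})\le\expec(e^{-2K})\le\exp\bigl(-(1-e^{-2})\Delta\bigr).
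\]
Since $\ln(1/\gamma)\le\tau$ and $(1-e^{-2})^{-1}<1.16$, it follows that $\Delta\le1.16(\tau+2b)$. Therefore
\[
 be^M=\sum_i\prob_i(B_i)(1+\tau_i)\le\Delta+\tau\le2.16\,\tau+2.32\,b.
\]
As $e^M\ge20(1+\tau)$, we conclude that $b\le2.16\,\tau/(20\tau+17)<0.11$.

\emph{Step 2: a comparison under the product of the marginals.} Let $\tilt^\otimes$ be the product of the measures $\tilt_i$, with expectation $\expec^\otimes$. Under $\tilt^\otimes$ the variables $Y_i=\ln V_i$ are independent and almost surely finite. For a set $S$ of indices put $Y^S=\sum_{i\notin S}Y_i$, and let
\[
 \omega=\tilt^\otimes\{Y^\emptyset>6/5\}.
\]
Since $L\le6/5$, the variable $X_i+6/5$ is nonnegative. Its $\tilt_i$-mean is less than $6/5$, and it is at least $2$ where $Y_i\le-4/5$. By Markov's inequality, $\tilt_i\{Y_i>-4/5\}\ge2/5$.

Let $|S|=k\ge1$. If $Y^S>kM-1$ and $Y_i>-4/5$ for all $i\in S$, then $Y^\emptyset>k(M-4/5)-1\ge6/5$. By independence,
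\begin{equation}\label{compare}
 \tilt^\otimes\{Y^S>kM-1\}\le(5/2)^k\omega.
\end{equation}

\emph{Step 3: the bound on $J$.} Let $J_S$ be the contribution to $J$ of the event that $\{i:U_i\in B_i\}=S$, and let $k=|S|$. On this event the integrand is at most $(1+Y^S-kM)_+$, and $V_i>0$ for $i\notin S$. Where $V_i>0$ we have $d\prob_i=p_ie^{-Y_i}\,d\tilt_i$. With $h(s)=(1+s)_+e^{-s}$, this gives
\begin{align*}
 J_S&\le\prod_{i\in S}\prob_i(B_i)\prod_{i\notin S}p_i\cdot\expec^\otimes\bigl(e^{-Y^S}(1+Y^S-kM)_+\bigr)\\
 &=\gamma\prod_{i\in S}b_i\cdot\expec^\otimes\bigl(h(Y^S-kM)\bigr).
\end{align*}
The function $h$ is at most $1$, vanishes on $(-\infty,-1]$, and decreases on $[0,\infty)$. Also $h(6/5)=0.6626\ldots<2/3$. Thus
\[
 J_\emptyset\le\gamma(1-\omega/3).
\]
For the remaining terms, (\ref{compare}) and Step 1 give
\[
 \sum_{S\ne\emptyset}J_S\le\gamma\omega\Bigl(\prod_i\bigl(1+\tfrac52b_i\bigr)-1\Bigr)
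 \le\gamma\omega\,(e^{0.275}-1)\le\gamma\omega/3.
\]
Adding the last two displays yields $J\le\gamma$.
\end{proof}

The second lemma compares $\psi_q$ with the clipped logarithm.

\begin{lemma}\label{tangent}
Let $q$ be an integer and let $0<a\le1$, with $c=qa\ge5$. Write $\psi=\psi_q$ and $D=\psi(a)-a\psi'(a)$. Then
\begin{equation}\label{Dbounds}
 1-ce^{1-c}\le D\le\psi(a)\le(1+1/c)D,
\end{equation}
and for $0<v\le1/a$,
\begin{align}
 \psi(av)&\ge v\bigl(\psi(a)+D\min\{c-2,\ \ln(1/v)\}\bigr)\label{tanone}\\
 &\ge v\,\psi(a)-D\,v\ln v-e^{1-c}.\label{tantwo}
\end{align}
\end{lemma}

\begin{proof}
Let $\pi_j=\binom qja^j(1-a)^{q-j}$, so that $D=\sum_{j\ge2}\pi_j$ and $\psi(a)=D+\pi_1$. If $a<1$, then
\[
 \frac{\pi_2}{\pi_1}=\frac{c-a}{2(1-a)}\ge\frac c2,\qquad
 \frac{\pi_3}{\pi_2}=\frac{c-2a}{3(1-a)}\ge1 .
\]
Hence $D\ge2\pi_2\ge c\pi_1$, and this is trivially true for $a=1$. With $s=(q-1)a\ge c-1$ we also have $1-D=(1-a)^{q-1}(1+s)\le(1+s)e^{-s}\le ce^{1-c}$. This proves (\ref{Dbounds}).

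Let $A(w)=\psi(w)-w\psi'(w)\ge0$ and $R(w)=A(w)/w$. The function $w^2R'(w)=wA'(w)-A(w)$ vanishes at $0$ and has derivative $wA''(w)$. Now $A'(w)=q(q-1)w(1-w)^{q-2}$ first increases and then decreases on $[0,1]$, so the same holds for $w^2R'(w)$. At $w=a$ the latter function equals $2\pi_2-D\le0$. So there is a $w_0\le a$ such that $R$ increases on $(0,w_0]$ and decreases on $[w_0,1]$.

For $s\le\ln(1/a)$ put $H(s)=e^{-s}\psi(ae^s)$ and $\Gamma(s)=H(s)-\psi(a)+Ds$. Then
\[
 H'(s)=-aR(ae^s)\le0,\qquad\Gamma'(s)=a\bigl(R(a)-R(ae^s)\bigr),\qquad\Gamma(0)=0.
\]
For $s\ge0$ we have $\Gamma'\ge0$, and so $\Gamma\ge0$. On $(-\infty,0]$ the sign of $\Gamma'$ changes at most once, from positive to negative. Hence the minimum of $\Gamma$ on $[2-c,0]$ is attained at an endpoint. From $\psi(w)\ge qw-(qw)^2/2$ and $c\ge5$ we get
\[
 \Gamma(2-c)\ge c-\tfrac12c^2e^{2-c}-1-(c-2)=1-\tfrac12c^2e^{2-c}>0.
\]
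Thus $\Gamma(s)\ge0$ for all $s\ge2-c$. For $s<2-c$ we have $H(s)\ge H(2-c)\ge\psi(a)+D(c-2)$. Setting $v=e^s$ proves (\ref{tanone}). Finally, (\ref{tantwo}) holds because $D\le1$ and the maximum of $v(\ln(1/v)-c+2)$ over $v>0$ is $e^{1-c}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
With the notation of this section, suppose that $\expec(Z)\ge\gamma$.
\begin{itemize}
\upitem{i} Let the $U_i$ be independent, and let $q_i$ be integers with $q_ia_i\ge\Lambda+3$ for all $i$. Then for some $i$,
\[
 \expec_i(\psi_{q_i}(W_i))\ge p_i\,\psi_{q_i}(a_i).
\]
\upitem{ii} Let the $U_i$ be $\beta$-independent, and let $0<\varepsilon_i\le a_i/\Lambda$ for all $i$. Then for some $i$,
\[
 \expec_i\min(W_i/\varepsilon_i,1)\ge p_i .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Multiplying $Z$ by a constant less than $1$ can only decrease the left sides. So we may assume $\expec(Z)=\gamma$.

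(i) Take the index $i$ supplied by Lemma~\ref{clip}, and apply Lemma~\ref{tangent} with $q=q_i$ and $a=a_i$. Here $c\ge\Lambda+3\ge5$, so $c-2\ge M$ and $L\ge1+1/c$. We claim that
\[
 \psi(W_i)\ge V_i\bigl(\psi(a_i)+DX_i\bigr).
\]
This is trivial where $V_i=0$. Elsewhere it follows from (\ref{tanone}) if $X_i>-L$, while if $X_i=-L$ the right side is nonpositive by (\ref{Dbounds}). Integrating and using (\ref{dens}),
\[
 \expec_i(\psi(W_i))\ge p_i\bigl(\psi(a_i)+D\,\expec_{\tilt_i}(X_i)\bigr)\ge p_i\,\psi(a_i).
\]

(ii) Suppose the conclusion fails for every $i$. Let $B_i=\{W_i\le\varepsilon_i\}$ and $\delta_i=\prob_i(B_i)$, and let $K$ count the $i$ with $U_i\in B_i$. Our supposition reads
\[
 1-\delta_i+\gamma\,\tilt_i(B_i)/\varepsilon_i<p_i.
\]
Put $u_i=1-(1-\beta\delta_i)/\rho_i=\beta(p_i-1+\delta_i)/\rho_i$ and $u=\sum_iu_i$. Then $0<u_i\le1$ and $\tilt_i(B_i)<\varepsilon_iu_i/a_i\le u_i/\Lambda$. Therefore
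\begin{equation}\label{meanK}
 \expec_\tilt(K)<u/\Lambda.
\end{equation}
On the other hand, for $0\le z\le1$ (with $0^0=1$), inequality (\ref{prod}) gives
\begin{equation}\label{gen}
 \expec_\tilt(z^K)\le\frac{\expec(z^K)}\gamma\le\prod_i\frac{1-(1-z)\beta\delta_i}{\rho_i}
 =\prod_i\bigl(1-(1-z)u_i+z\tau_i\bigr).
\end{equation}
Taking $z=0$ shows that $\expec_\tilt(K)\ge1-\prod_i(1-u_i)$. This is at least $\max_iu_i\ge u/t$, and also at least $1-e^{-u}\ge u/(1+u)$. Comparing with (\ref{meanK}), we find that $\Lambda<t$ and $\Lambda<1+u$. So, with $\ell=\ln(1+\tau)$, we have $\Lambda=2+\ell$ and $u>1+\ell$.

Now take $z=e^{-1-\ell}$ in (\ref{gen}). By Jensen's inequality and (\ref{meanK}),
\[
 (1-z)u-z\tau\le(1+\ell)\,\expec_\tilt(K)<\frac{1+\ell}{2+\ell}\,u,
\]
that is, $u\,(1/(2+\ell)-z)<z\tau$. The coefficient of $u$ is positive, so we may replace $u$ by $1+\ell$. Rearranging,
\[
 \frac{1+\ell}{2+\ell}<z(1+\tau+\ell)=\frac{1+\ell e^{-\ell}}e.
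\]
If $\ell\le1/3$, the left side is at least $1/2$ and the right side is at most $4/(3e)<1/2$. If $\ell>1/3$, the left side exceeds $4/7$ and the right side is at most $(1+1/e)/e<0.51$. Both cases are impossible.
\end{proof}

\begin{remark}
For independent objects, let $Z$ indicate that $U_i\in T_i$ for all $i$, where $\prob_i(T_i)=p_i$. Then $W_i=a_i\ind_{T_i}$, and both parts hold with equality for every $i$.
\end{remark}

If an exponentially small error is acceptable, the ordinary entropy argument suffices and the threshold can be taken to be $5$.

\begin{theorem}\label{approx}
Suppose that $\expec(Z)\ge\gamma$, and let $q_i$ be integers with $c_i=q_ia_i\ge5$ for all $i$.
\begin{itemize}
\upitem{i} If the $U_i$ are independent, then $\expec_i(\psi_{q_i}(W_i))\ge p_i\psi_{q_i}(a_i)-e^{1-c_i}$ for some $i$.
\upitem{ii} If the $U_i$ are $\beta$-independent, then $\expec_i(\psi_{q_i}(W_i))\ge p_i-(c_i+1)e^{1-c_i}$ for some $i$.
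\end{itemize}
\end{theorem}

\begin{proof}
Again assume $\expec(Z)=\gamma$. Let $f_i=V_i$ in part (i) and $f_i=\min(V_i,1)$ in part (ii). By (\ref{dens}) and Jensen's inequality under $\tilt$,
\begin{equation}\label{jensen}
 \prod_i\rho_i\exp\Bigl(\frac\beta{\rho_i}\expec_i(V_i\ln f_i)\Bigr)
 \le\expec\Bigl(Z\prod_if_i(U_i)\Bigr)\le\expec\Bigl(\prod_if_i(U_i)\Bigr).
\end{equation}

(i) The right side equals $\gamma$, so $\expec_i(V_i\ln V_i)\le0$ for some $i$. Integrate (\ref{tantwo}) for this $i$.

(ii) By (\ref{prod}) and (\ref{jensen}), some $i$ satisfies
\[
 \alpha+\beta\,\expec_i(f_i)\ge\rho_i\exp\Bigl(\frac\beta{\rho_i}\expec_i(V_i\ln f_i)\Bigr)\ge\rho_i+\beta\,\expec_i(V_i\ln f_i).
\]
Thus $\expec_i(f_i-V_i\ln f_i)\ge p_i$. With $D$ as in Lemma~\ref{tangent}, we have
\[
 \psi_{q_i}(W_i)\ge D\,(f_i-V_i\ln f_i)-e^{1-c_i}.
\]
Indeed, since $\psi_{q_i}(a_i)\ge D$, this follows from (\ref{tantwo}) where $V_i\le1$ and from monotonicity of $\psi_{q_i}$ where $V_i>1$. Now integrate and use $D\ge1-c_ie^{1-c_i}$.
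\end{proof}

We return to the setting of the introduction.

\begin{corollary}\label{iid}
Let the $U_i$ be identically distributed and $\beta$-independent. Let $0<p\le1$, define $\rho,a,\Lambda$ by \textup{(\ref{param})}, and suppose that $\expec(Z)\ge\rho^t$. Let $q$ be an integer and $c=qa$.
\begin{itemize}
\upitem{i} If the $U_i$ are independent \textup{(}$\beta=1$\textup{)} and $c\ge\Lambda+3$, then $\expec_U(\psi_q(W))\ge p\,\psi_q(a)$.
\upitem{ii} If $0<\varepsilon\le a/\Lambda$, then $\expec_U\min(W/\varepsilon,1)\ge p$.
\upitem{iii} If the $U_i$ are independent \textup{(}$\beta=1$\textup{)} and $c\ge5$, then $\expec_U(\psi_q(W))\ge p\,\psi_q(a)-e^{1-c}\ge p-4e^{-c}$.
\upitem{iv} If $c\ge5$, then $\expec_U(\psi_q(W))\ge p-(c+1)e^{1-c}$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\sigma$ be a uniform residue modulo $t$, independent of everything else, and put $U_i'=U_{i+\sigma}$. Conditioning on $\sigma$ shows that the $U_i'$ are $\beta$-independent with distribution $\prob_U$, that they are independent if the $U_i$ are, and that $\expec(Z|U_i')=W$ for every $i$. Apply Theorems~\ref{main} and~\ref{approx} to these objects with all parameters equal.
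\end{proof}

\begin{corollary}\label{maxform}
If the $U_i$ are identically distributed and $\beta$-independent, then \textup{(\ref{newtwo})} holds for every $0<\varepsilon<1$.
\end{corollary}

\begin{proof}
Let $\gamma=\expec(Z)$ and $\mu=\expec_U\min(W/\varepsilon,1)$. We may assume that $\gamma>\varepsilon$ and $\gamma>(\alpha+\beta\mu)^t$. Put $\rho=\gamma^{1/t}$ and $p=(\rho-\alpha)/\beta$, so that $\mu<p\le1$. By Corollary~\ref{iid}(ii), $\varepsilon>a/\Lambda$, that is, $\gamma<\varepsilon\rho\Lambda/\beta$. Let $g=\ln(1/\gamma)$. Since $t(1-\rho)\le g$, Bernoulli's inequality gives
\[
 \rho\Lambda\le2+\rho\ln(1+g/\rho)\le2+\ln(1+g)\le2+\ln\ln(e/\varepsilon).\qedhere
\]
\end{proof}

\section{Extremal Examples and $\beta$-Independence}\label{sec:sharp}

The competitor of the cube is a set in which one coordinate is allowed to be bad. We begin with independent objects.

\begin{proposition}\label{sharpone}
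Let $0<p<1$, $a=p^{t-1}$, $\tau=t(1-p)/p$ and
\[
 \Lambda_*=t\bigl(1-(1+\tau)^{-1/t}\bigr).
\]
There are i.i.d.\ objects and a variable $Z$ with $\expec(Z)=p^t$ such that
\begin{itemize}
\upitem{i} $\expec_U(\psi_q(W))<p\,\psi_q(a)$ for every integer $q$ with $5\le qa\le\Lambda_*-1$;
\upitem{ii} $\expec_U\min(W/\varepsilon,1)<p$ for every $\varepsilon\ge a/\Lambda_*$.
\end{itemize}
Moreover $\Lambda_*\ge(1-1/e)(\Lambda-2)$, and $\Lambda_*\ge\Lambda-4$ if $p\ge e^{-\sqrt t}$.
\end{proposition}

\begin{proof}
By continuity there is an $r\in(0,p)$ with $r^t+t(1-r)r^{t-1}=p^t$. Then $(p/r)^t=1+t(1-r)/r>1+\tau$, and so $p-r>p\Lambda_*/t$. Let the $U_i$ be independent bits with mean $1-r$, and let $Z$ indicate that their sum is at most $1$. Then $\expec(Z)=p^t=pa$, and
\[
 rW(0)\le pa,\qquad(1-r)W(1)\le pa/t .
\]
Hence $\expec_U\min(W/\varepsilon,1)\le r+pa/(t\varepsilon)$, which proves (ii).

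For (i) use the notation of Lemma~\ref{tangent}. By concavity, $\psi(w)\le D+\psi'(a)w$ and $\psi(w)\le qw$. Apply the first bound to $W(0)$ and the second to $W(1)$:
\[
 \expec_U(\psi(W))\le rD+pa\psi'(a)+\frac{pc}t
 =p\,\psi(a)-(p-r)D+\frac{pc}t<p\,\psi(a)+\frac pt(c-D\Lambda_*).
\]
For $c\ge5$ we have $D\ge1-ce^{1-c}\ge c/(c+1)$. So $D\Lambda_*\ge c$ when $\Lambda_*\ge c+1$.

Finally let $\ell=\ln(1+\tau)$, so that $\Lambda_*=t(1-e^{-\ell/t})$. This is at least $(1-1/e)\min(t,\ell)$ and at least $\ell-\ell^2/(2t)$. If $p\ge e^{-\sqrt t}$, then $\ell\le\ln(t/p)\le2\sqrt t$, so $\Lambda_*\ge\ell-2\ge\Lambda-4$.
\end{proof}

For general $\beta$ we let $t$ tend to infinity.

\begin{proposition}\label{sharptwo}
Fix $0<\beta\le1$.
\begin{itemize}
\upitem{i} Fix $0<\varepsilon<\beta$. The supremum of $\expec(Z)-(\alpha+\beta\,\prob_U\{W>\varepsilon\})^t$, over all $t$, $Z$ and identically distributed $\beta$-independent objects, is at least $(\varepsilon/\beta)\ln(\beta/\varepsilon)$.
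\upitem{ii} Fix $0<\gamma<1$ and, for large $t$, define $p$ by $(\alpha+\beta p)^t=\gamma$. Then $\Lambda\to2+\ln\ln(e/\gamma)$. For all large $t$, Corollary~\ref{iid}\textup{(ii)} becomes false if $\Lambda$ is replaced by $\ln\ln(e/\gamma)$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\lambda>0$ and let $\delta=\lambda/(\beta t)$. Take independent bits $\zeta,\zeta_0,\ldots,\zeta_{t-1}$ with mean $\delta$. Independently for each $i$, let $U_i=\zeta_i$ with probability $\beta$ and $U_i=\zeta$ otherwise. Each $U_i$ has mean $\delta$. Given $\zeta$, the $U_i$ are independent and $\prob\{U_i\in T\mid\zeta\}\le\alpha+\beta\,\prob_U(T)$. So they are $\beta$-independent.

Let $Z$ indicate that $\zeta=0$ and $\sum_iU_i\le1$. As $t\to\infty$, both $\expec(Z)$ and $W(0)$ tend to $(1+\lambda)e^{-\lambda}$, while
\[
 W(1)=(1-\delta)\beta(1-\lambda/t)^{t-1}\longrightarrow\beta e^{-\lambda}.
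\]

(i) Take $\lambda$ slightly larger than $\ln(\beta/\varepsilon)$. For large $t$ we have $W(1)<\varepsilon<W(0)$. The difference in question is then $\expec(Z)-(1-\lambda/t)^t$, which tends to $\lambda e^{-\lambda}$. Let $\lambda$ decrease to $\ln(\beta/\varepsilon)$.

(ii) Let $g=\ln(1/\gamma)$ and $\ell=\ln(1+g)$. As $t\to\infty$ we have $a\to\beta\gamma$, $t(1-p)\to g/\beta$ and $\Lambda\to2+\ell$. The positive solution of $(1+\lambda_0)e^{-\lambda_0}=\gamma$ satisfies $\lambda_0=g+\ln(1+\lambda_0)>g+\ell$. Take $\lambda$ slightly smaller than $\lambda_0$, so that $\lambda>g+\ell$ and $\lambda e^{-\lambda}<\gamma<(1+\lambda)e^{-\lambda}$. Then $\expec(Z)\ge\gamma$ for large $t$. But for $\varepsilon=a/\ell$,
\[
 t\bigl(1-\expec_U\min(W/\varepsilon,1)\bigr)\ge t\delta\Bigl(1-\frac{W(1)}\varepsilon\Bigr)
 \longrightarrow\frac{\lambda-\ell\lambda e^{-\lambda}/\gamma}{\beta}>\frac g\beta .
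\]
Thus $\expec_U\min(W/\varepsilon,1)<p$ for large $t$.
\end{proof}

\section{An Optimal Reduction from Weakly to Strongly One-Way}\label{sec:yao}

Let $F$ be a function on $\{0,1\}^n$ and let $F^t(x_0,\ldots,x_{t-1})=(F(x_0),\ldots,F(x_{t-1}))$. The probability that a randomized procedure \emph{inverts} a function is the probability that it finds some preimage of the image of a uniform input. A randomized oracle uses fresh coins on each call.

\begin{definition}
A \emph{$(q,m)$-reduction} is a classical randomized algorithm with oracles $F$ and $G$ which, on every input and for all oracle answers, makes at most $q$ calls to $G$ and at most $m$ evaluations of $F$. It may be adaptive and computationally unbounded, and it may depend on $n$, $t$ and $p$. Its \emph{guarantee at $p$} is the infimum of its probability of inverting $F$, over all $F$ and all $G$ that invert $F^t$ with probability at least $p^t$.
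\end{definition}

The \emph{planting reduction} is the usual one. On input $y$ it repeats the following trial $q$ times.
\begin{enumerate}
\item Choose $i$ uniformly and set $y_i=y$. For $j\ne i$ let $y_j$ be the image under $F$ of a fresh uniform input.
\item Call $G$ on $(y_0,\ldots,y_{t-1})$.
\item If $F$ maps the $i$th entry of the answer to $y$, return that entry.
\end{enumerate}
It is a $(q,qt)$-reduction. To bound all other reductions we use Harris's inequality \cite{harris}: if a random subset of a finite set contains each element independently, then decreasing events $E_1,\ldots,E_q$ satisfy $\prob(\bigcap_jE_j)\ge\prod_j\prob(E_j)$.

\begin{theorem}\label{bb}
Let $t\ge2$, $q\ge1$, $0<p\le1$ and $N=2^n$, and define $\Lambda$ by \textup{(\ref{param})} with $\beta=1$.
\begin{itemize}
\upitem{i} If $qp^{t-1}\ge\Lambda+3$, the guarantee of the planting reduction at $p$ is at least $p\,\psi_q(p^{t-1})$.
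\upitem{ii} If $m+qt<N$, the guarantee of every $(q,m)$-reduction at $p$ is at most
\[
 p\,\psi_q(p^{t-1})+\frac{t+1}{N^{1/3}}+\frac{m+1}{N-m-qt}.
\]
This remains true if $F$ is required to be a permutation.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $U_i=F(x_i)$ for independent uniform $x_i$. Let $Z$ be the probability, over the coins of $G$, that $G$ finds a preimage of $(U_0,\ldots,U_{t-1})$. One trial on input $y$ succeeds with probability at least $W(y)$, and the trials are independent given $y$. So the reduction succeeds with probability at least $\expec_U(\psi_q(W))$. Apply Corollary~\ref{iid}(i).

(ii) Let $\eta=N^{-1/3}$ and $\Phi(s)=s\,\psi_q(s^{t-1})$. With $w=s^{t-1}$ we have $\Phi'(s)=\psi_q(w)+(t-1)w\psi_q'(w)$, which lies in $[0,t]$. Also $\Phi(1)=1$. So the claim is trivial if $p+\eta>1$ or $t\eta\ge1$. Assume that neither holds. Then $2\le t<N^{1/3}$, and hence $t\le\eta N/2$.

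Let $F$ be a uniformly random permutation. Independently, let $T\subseteq\{0,1\}^n$ contain each point independently with probability $p'=p+\eta$. The oracle $G$ \emph{answers} a query, by returning its preimage, if the $t$ entries are distinct and all lie in $T$. It refuses all other queries. Call $T$ \emph{large} if $|T|\ge pN+t$. In that case $G$ inverts $F^t$ with probability at least $((|T|-t)/N)^t\ge p^t$. By Chebyshev's inequality, $T$ fails to be large with probability at most $(N/4)/(\eta N/2)^2=\eta$.

Run the reduction on a uniform $y$, which is independent of $F$ and $T$. Let $E$ be the event that $G$ answers a query containing $y$. To bound $\prob(E)$, fix $F$, $y$ and the coins of the reduction, and list the at most $q$ queries that it would make if all were refused. This list does not depend on $T$, and the first answered query of the actual run belongs to it. Thus $E$ implies that $y\in T$ and that some listed query with distinct entries lies inside $T$. Given $y\in T$, each such query lies inside $T$ with probability at most $(p')^{t-1}$. By Harris's inequality, the conditional probability that none does is at least $(1-(p')^{t-1})^q$. Therefore
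\[
 \prob(E)\le\Phi(p')\le\Phi(p)+t\eta.
\]

Next fix $T$, $y$ and the coins, and let the reduction finish by evaluating $F$ at its output. Reveal $F$ only as needed, and stop when $E$ occurs or an evaluation returns $y$. Before each evaluation, at most $m+qt$ pairs $(x,F(x))$ have been revealed, none with value $y$, and $F$ is uniform among the permutations consistent with them. So the evaluation returns $y$ with probability at most $1/(N-m-qt)$. In total, the reduction succeeds with probability at most
\[
 C=\Phi(p)+t\eta+\frac{m+1}{N-m-qt}.
\]
By averaging, there are a permutation $F$ and a large $T$ for which the success probability $s$ satisfies $(1-\eta)s\le C$. Then $s\le C+\eta$.
\end{proof}

\begin{remark}
For $5\le c=qp^{t-1}<\Lambda+3$, Corollary~\ref{iid}(iii) shows that the guarantee of the planting reduction is still at least $p\,\psi_q(p^{t-1})-e^{1-c}$.
\end{remark}

\section{A Reduction for Expander-Permutation Graphs}\label{sec:walk}

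We recall the construction of Goldreich et al.\ \cite{gilvz} in the form given in \cite[Section 6]{compton}. Take a $d$-regular graph on $\{0,1\}^n$ whose transition matrix has second largest eigenvalue modulus at most $\alpha<1$, and number the edges at each vertex. Let $F$ be a permutation of the vertices. A \emph{walk} $y_0,\ldots,y_t$ moves from $y_{i-1}$ to a neighbor $v_i$ and then to $y_i=F(v_i)$. The forward and backward labels of this step are the numbers of the edge $\{y_{i-1},v_i\}$ at $y_{i-1}$ and at $v_i$, respectively.

A walk is determined by $y_0$ and its forward labels, and also by $y_t$ and its backward labels. Let $F'$ be the permutation that sends the first description to the second. Compton \cite[Theorem 3.5]{compton} proved that the vertices of a uniformly random walk, each of which is uniform, are $\beta$-independent with $\beta=1-\alpha$.

\begin{theorem}\label{walk}
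Let $t\ge2$ and $0<p\le1$, and suppose that $G$ inverts $F'$ with probability at least $\gamma=(\alpha+\beta p)^t$. Let $q$ be an integer with $c=q\beta(\alpha+\beta p)^{t-1}\ge5$. Then $F$ can be inverted with probability at least
\[
 p-(c+1)e^{1-c}
\]
using $q$ calls to $G$, together with $O(qt)$ evaluations of $F$ and steps in the graph.
\end{theorem}

\begin{proof}
We use the embedding of \cite{gilvz,compton}. On input $y$, choose $i\in\{1,\ldots,t\}$ uniformly. Take $t-i$ random steps from $y$, recording their backward labels and the final vertex. Choose the backward labels of the first $i$ steps uniformly. Walks of length $i$ ending at $y$ correspond bijectively to their backward labels. So we have produced the second description of a uniform walk conditioned on $y_i=y$.

Call $G$ on this description. If it returns the preimage under $F'$, then retracing the walk reveals $v_i=F^{-1}(y)$. Let the random objects be $y_1,\ldots,y_t$, and let $Z$ be the success probability of $G$ on the second description of the walk. One trial succeeds with probability at least $W(y)$. Repeat it $q$ times and apply Corollary~\ref{iid}(iv).
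\end{proof}

In particular, for $0<\xi\le1/2$, success probability $p-\xi$ needs only $O(\ln(1/\xi)/(\beta\gamma))$ calls to $G$. An analysis based on (\ref{old}) must take $\varepsilon<\gamma/t$, and so calls for at least of order $t/\gamma$ trials.

\section{Conclusion}\label{sec:end}

For independent objects and $qp^{t-1}\ge\Lambda+3$, the cube is the exact worst case, and this determines the value of black-box reductions for the direct product up to the error in Theorem~\ref{bb}. Two questions remain. For $t\ge3$ we have not found the minimum of $\expec_U(\psi_q(W))$ below the threshold, where Proposition~\ref{sharpone} shows that other sets can beat the cube. For $\beta<1$ our bound on the truncated mean has no error term, but our bound on $\expec_U(\psi_q(W))$ does, and we do not know whether the reduction of Theorem~\ref{walk} is optimal.

\begin{thebibliography}{99}

\bibitem{chs} R. Canetti, S. Halevi and M. Steiner. Hardness amplification of weakly verifiable puzzles. In \emph{TCC 2005}.

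\bibitem{cc} E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 2009.

\bibitem{compton} K. J. Compton. Conditional expectation bounds with applications in cryptography. arXiv:1708.00092, 2017.

\bibitem{gilvz} O. Goldreich, R. Impagliazzo, L. Levin, R. Venkatesan and D. Zuckerman. Security preserving amplification of hardness. In \emph{FOCS 1990}.

\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.

\bibitem{hs} S. Hirahara and N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. In \emph{STOC 2023}.

\bibitem{ijk} R. Impagliazzo, R. Jaiswal and V. Kabanets. Chernoff-type direct product theorems. \emph{J. Cryptology} 22, 2009.

\bibitem{ik} R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In \emph{APPROX-RANDOM 2010}.

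\bibitem{lm} D. Lanzenberger and U. Maurer. Direct product hardness amplification. In \emph{TCC 2021}. Cryptology ePrint Archive, Paper 2021/1229.

\bibitem{lu} C.-J. Lu. On the security loss in cryptographic reductions. In \emph{EUROCRYPT 2009}.

\bibitem{rw} C. Reiher and S. Wagner. Maximum star densities. \emph{Studia Sci. Math. Hungar.} 55, 2018. arXiv:1708.01822.

\bibitem{yao} A. C. Yao. Theory and applications of trapdoor functions. In \emph{FOCS 1982}.

\end{thebibliography}

\end{document}
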